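# Blinding Deterministic Agents: An Exact Normal Form from Multi-User Integrity

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defence against prompt injection keeps secrets out of the prompts that contain untrusted content. We determine what this restriction costs in model calls, for deterministic plans that must withstand every model. Let a plan make at most $q$ calls in an interactive session, and let its reference have *dimension* $d$, which is at most the number of untrusted bits the reference reads. Suppose the plan never aborts and has relative integrity when the same content reaches $d+1$ users. Then it is equivalent to a *blind* plan, whose prompts do not depend on the secrets, with at most $(2q-1)^2d$ calls. The two plans have the same trace under every model, honest or not, where a model is any function from prompts to answers. If the reference's attacker may react to released outputs, the same bound holds, with prompts that depend on the secrets only through those outputs. Both the order $q^2d$ and the number $d+1$ are optimal. The construction needs only the plan's code and an NP oracle.

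We also prove a small-attack theorem. If a deterministic plan that never aborts has a behaviour that no single reference input reproduces, then changing $O(qd)$ answers of any model produces such a behaviour. Verification for every model is therefore $\Pi_3^p$-complete for circuits, whereas excusing aborts or allowing a reactive reference attacker makes it coNEXP-hard. For one-round plans with $\ell$ random bits, approximate blinding costs a factor $2^{\Theta(\ell)}$ in the worst case.

## 1 Introduction

In the Tensor Trust game [22], a language model guards an account by comparing a visitor's message with a secret code. Dongol [11] identified one recorded message that opened 43 accounts with 36 different codes. The attacker needed none of the codes, because the model had them. His repair lets the model extract a credential without seeing the true one, and leaves the comparison to trusted code. *Transparent endorsement* [6] imposes a similar restriction on programs in general, and the monitor theorems of [10] assume that secrets are excluded from the model's answers.

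These works show what the restriction achieves. A designer also needs the converse: is there anything that a secure agent can do only by showing secrets to its model? Some agents that break the restriction are secure.

**Example 1 (Three support desks).** A desk releases an order's details if an email contains the customer's credential $c$.

1. It asks the model whether the email contains $c$. A model that always says yes opens every account.
2. For every other credential $c'$, it asks which of $c$ and $c'$ the email contains, listing them alphabetically, and accepts only if $c$ always wins. Every prompt contains the secret, yet no model can make two credentials win.
3. It runs a knockout tournament of these questions over all credentials, checks the winner against every other credential, and only then compares the winner with $c$.

Desk (3) gives the same reply as desk (2) under every model, and its prompts do not depend on $c$.

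**Blinding.** We show that the step from (2) to (3) is general. The hypothesis is the relative integrity of [11], required of a deployment in which one piece of content reaches several users, as a web page or a mass mailing does. This integrity property alone implies that the model need not see the secrets. The result concerns arbitrary prompts, outputs and numbers of rounds, and assumes nothing about how an honest model answers.

**Contributions.** Below, $q$ bounds the calls in a session and $d$ is the dimension of the reference. Plans are deterministic except in item 4.

1. *Normal form* (§5). A plan that never aborts and has integrity for $d+1$ users has an exactly equivalent blind plan with $(2q-1)^2d$ calls. For a plan that aborts, the blind plan agrees with it up to the abort.
2. *Optimality* (§6). Some such plans need $\Omega(q^2d)$ blind calls, even with randomness and error. Integrity for $d$ users gives no bound in terms of $q$ and $d$.
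3. *Verification* (§7). Without aborts or a reactive reference attacker, it suffices to consider models that differ from a fixed one in $(4q-3)(d+1)$ answers. This determines the complexity of verification.
4. *Randomness* (§8). For one-round plans that never abort, approximate blinding is possible at a cost exponential in the number of random bits, and this dependence is necessary.

**Relation to prior work.** Relative integrity, relative robustness and the support desk are from [11]. Asking for one reference input that serves all secrets follows the uniform relative security of [10]. For one round and a desk that accepts at most one credential, our upper bound is essentially a classical theorem on decision trees [5, 15, 21]. To our knowledge, the bound for arbitrary references, its interactive form and the small-attack theorem are new. Complete proofs are in App. A; they are not mechanised.

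## 2 Threat Model and Security Goals

**Plans and models.** Fix finite nonempty sets $S$ of secrets, $U$ of untrusted contents, $X$ of prompts, $A$ of answers and $Y$ of outputs. A *model* is any function $m:X\to A$, and the attacker chooses it. A prompt may contain secrets, untrusted content and a whole earlier conversation. A sampled model is such a function once its seed is fixed.

A session has $T$ rounds. A *plan* $P$ is a deterministic program that holds a secret $s$, which stands for all trusted inputs. In round $t$ it reads $u_t\in U$, calls the model, and then either emits an output in $Y$ or *aborts*, ending the session. An output records the effects of the round that we wish to judge. Runtime monitors count as part of the plan.

We write $P^m(s,u)$ for the *trace*, the list of outputs on $u\in U^T$. A *$q$-call plan* makes at most $q\ge1$ calls in any session, and a *total* plan never aborts. Two plans are *equivalent* if their traces agree for all $m,s,u$. Equivalent plans also agree when the attacker chooses each content after seeing earlier outputs.

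**References and attackers.** A *reference* $V$ maps a secret $s$ and a *script* $\hat u\in\hat U^T$ to a trace $V(s,\hat u)\in Y^T$. Here $\hat U$ is finite and nonempty, and output $t$ depends only on $s$ and $\hat u_1,\dots,\hat u_t$. Typically $V$ is the plan under an honest model, but we do not require this.

A *feedback map* $\mathit{fb}:Y\to Z$ gives the part of an output to which the reference's attacker may react. A *strategy* $\sigma$ supplies $\hat u_t=\sigma(\mathit{fb}(y_1),\dots,\mathit{fb}(y_{t-1}))$, and $V(s,\sigma)$ is the resulting trace. *Without feedback* means that $\mathit{fb}$ is constant. Strategies are then scripts, as in [11].

**Security goals.** Whatever a model makes the plan do for a group of users, a single attack on the reference should do for that group. The prompts should reveal nothing beyond the feedback already released.

**Out of scope.** We do not model timing within a round, or a model that keeps hidden state between calls or talks to the attacker during a session.

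## 3 Background: Relative Integrity and Robustness

Relative security [12] compares the leaks of a system with those of a reference. Dongol [11] adds properties of a run's *TE view*, its sequence of trusted inputs and effects.

A system has $\mathsf{RI}_{\mathsf{reach}}$ if the reference reproduces the TE view of every run. *Relative integrity* (RI) asks this only of runs with a *sibling*, a run with the same trusted inputs and a different TE view. A *leak* is a pair of runs with equal attacker actions and different observations. *Relative robustness* (RR) is RI together with the requirement that every leak be matched by a leak of the reference with the same secrets and TE views.

## 4 Multi-User Integrity and Blindness

Write $w\sqsubseteq w'$ if $w$ is a prefix of $w'$. Comparing traces in this way excuses aborts, as [11] does for enclaves.

**Definition 1 (Multi-user integrity).** $P$ has *$k$-user integrity* if, for all $m$, $u$ and $s_1,\dots,s_k$, some strategy $\sigma$ satisfies
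$$P^m(s_i,u)\sqsubseteq V(s_i,\sigma)\qquad(i=1,\dots,k).$$
It is *uniformly robust* if, for all $m$ and $u$, one strategy does so for every secret.

Without feedback, $k$-user integrity is $\mathsf{RI}_{\mathsf{reach}}$ for $k$ sessions that share their content and model, against $k$ copies of $V$ that share a script and may each crash. Suppose $V$ is $P$ under an honest model, and the choice of model is part of the initial state. Then the property is also equivalent to RI for this system, since a run either has the TE view of an honest run or has an honest sibling. In that setting it follows from RR for $k$ users.

The next definition adapts the Natarajan dimension [17] to traces. It counts the binary choices that the reference lets an attacker make independently.

**Definition 2 (Dimension).** Consider triples $(s_i,w_i^0,w_i^1)$ for $1\le i\le k$, where $w_i^0$ and $w_i^1$ are different lists of outputs of equal length. $V$ *shatters* them if, for every $J\in\{0,1\}^k$, some script $\hat u$ has $w_i^{J_i}\sqsubseteq V(s_i,\hat u)$ for all $i$. The *dimension* of $V$ is the largest $k$ for which it shatters $k$ triples.

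Different $J$ need different scripts. So the dimension is at most $T\log_2|\hat U|$, however many secrets there are. It does not depend on the feedback map.

**Definition 3 (Blind plan).** A plan is *blind* if, in each round, its next prompt and its decision to stop calling the model are determined by the contents it has read, the answers it has received and the feedback of its earlier outputs.

Without feedback, a total blind plan asks the same prompts for every secret. Its prompts may mention possible secrets, as those of desk (3) do.

## 5 The Blinding Theorem

### 5.1 The construction

A *table* is a partial function from prompts to answers. Two tables *agree* if they are equal wherever both are defined. Given $u_1,\dots,u_t$, a *$t$-run* on a secret is an execution of the first $t$ rounds of $P$, under some model, that does not abort. It has a trace in $Y^t$ and a table of its calls, and every model that extends the table reproduces it.

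The plan $\mathsf{Blind}(P)$ keeps a table $C$ of the real model's answers, the *cache*, which is initially empty. Suppose it has emitted $y_1,\dots,y_{t-1}$. A $t$-run is *admissible* if its table agrees with $C$ and its first $t-1$ outputs have the feedback $\mathit{fb}(y_1),\dots,\mathit{fb}(y_{t-1})$. A *conflict* is a pair of admissible $t$-runs with different traces on one secret, which need not be the true one. Round $t$ has three steps.

1. Read $u_t$.
2. While there is a conflict, take the first in a fixed order. Ask the model every uncached prompt of both its tables, and cache the answers.
3. If there is an admissible $t$-run on the true secret, emit its last output. Otherwise abort.

**Theorem 4 (Blinding).** *Let $V$ have dimension $d$, and let $P$ be a deterministic $q$-call plan with $(d+1)$-user integrity, for any feedback map. Then $\mathsf{Blind}(P)$ is blind for that map, makes at most $(2q-1)^2d$ calls in a session, and satisfies*
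$$P^m(s,u)\sqsubseteq\mathsf{Blind}(P)^m(s,u)\quad\text{for all }m,s,u.$$
*In particular, if $P$ is total, the two plans are equivalent.*

The bound covers the whole session, although the blind plan must answer each round before it sees the next content. Equivalence preserves every property of the traces, including how well the agent serves honest users under an imperfect model.

The work lies in bounding the number of conflicts. Call a collection of pairs of tables *independent* if, however we choose one table from each pair, some model extends all the chosen tables.

**Lemma 5 (Colouring).** *Let $m$ be a model and $(\rho_i^0,\rho_i^1)$, for $1\le i\le L$, be pairs of tables. Let $X_i$ be the union of the two domains, with $|X_i|\le b$. Suppose that $\rho_i^0$ and $\rho_i^1$ do not agree with each other, but both agree with the restriction of $m$ to $X_1\cup\dots\cup X_{i-1}$. Then at least $L/b$ of the pairs form an independent collection.*

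Thus many conflicts give $d+1$ decisions that a model can set independently, which the reference does not permit. The loop is therefore also a disproof method: a session with more than $(2q-1)d$ conflicts refutes $(d+1)$-user integrity.

**Computation.** The construction does not use $V$. If $P$ is a circuit with gates for model calls, steps 2 and 3 are NP searches. With an NP oracle, $\mathsf{Blind}(P)$ then runs in time polynomial in $d$ and the size of $P$.

Some search is unavoidable. For a permutation $f$ and a value $z$, consider the plan that emits the bit $m(s)$ if $f(s)=z$, and 0 otherwise. It is uniformly robust for the reference of dimension 1 in which the attacker supplies that bit. Every blind equivalent must ask the prompt $f^{-1}(z)$, so producing one requires inverting $f$.

### 5.2 Consequences

The theorem has a converse, since a blind plan's prompts are ones that the attacker could answer itself.

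**Corollary 6 (Characterisation).** *Consider a family of total deterministic plans for which $q$, $T$, $\log|U|$ and $\log|A|$ are polynomially bounded. It has blind equivalents with polynomially many calls if and only if it is uniformly robust for some references that read polynomially many untrusted bits.*

Definition 1 lets a model make the plan abort on any set of secrets, which can itself leak. In one round, with access to $V$, this channel can be closed.

**Corollary 7 (Removing aborts).** *Assume the hypotheses of Thm. 4 and $T=1$. There is a total, blind, uniformly robust plan with at most $(2q-1)^2d$ calls that agrees with $P$ whenever $P^m(\cdot,u)=V(\cdot,\hat u)$ for some $\hat u$.*

## 6 Case Study: Support Desks

The *$d$-guess desk* is a one-round reference. Its secret is a pair $(c,o)$ of one of $N\ge d$ credentials and one of at least two possible order details. An email is a set of at most $d$ guesses. The desk replies with $o$ if $c$ is among them and otherwise with a refusal, and the attacker observes the reply.

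Its dimension is $d$: shattered triples have different credentials, and one email can have up to $d$ of them accepted. For $d=1$ it is the reference desk of [11], restricted to valid credentials. There the single-user properties already give our hypothesis.

**Proposition 8 (One guess).** *A total plan that has $\mathsf{RI}_{\mathsf{reach}}$ and RR for every model, against the one-guess desk, has 2-user integrity. If it makes $q$ calls, it thus has a blind equivalent with $(2q-1)^2$ calls.*

In general, all $d+1$ users are needed.

**Proposition 9 (Number of users).** *Against the $d$-guess desk with $N>d\ge1$, the one-call plan of Ex. 1(1) has $d$-user integrity, but every deterministic blind equivalent needs $N$ calls. For $d\ge2$, this plan also has RR for every model.*

So once a reference tolerates two guesses, single-user RR accepts the model that admits everybody. The number of calls in Thm. 4 is also optimal, up to a constant factor.

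**Theorem 10 (Number of calls).** *For all $d,g\ge1$, some total plan with $q=2g-1$ calls is uniformly robust for the $d$-guess desk with $dg$ credentials and has the following property. A randomised blind plan that gives the same reply with probability at least $2/3$, for every model and secret, needs at least $dg^2/36$ calls.*

A randomised blind plan may also base its prompts on random bits that are independent of the secret.

## 7 Verifying Plans for Every Model

Without feedback, an *attack* on a total plan is a pair $(m,u)$ such that $P^m(\cdot,u)$ differs from $V(\cdot,\hat u)$ for every script $\hat u$. The plan is uniformly robust exactly when it has no attack. A model is an exponentially large table, and each script may fail on a different secret, so it is not evident that attacks have short descriptions.

**Theorem 11 (Small attacks).** *Let $P$ be a total deterministic $q$-call plan, let $V$ have dimension $d$, and assume there is no feedback. If $P$ has an attack, then for every model $m_0$ it has one whose model differs from $m_0$ on at most $(4q-3)(d+1)$ prompts. For all $q,d\ge1$, there are instances that need $q(d+1)$ changes.*

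Taking $m_0$ to be the honest model, a plan that withstands this many corrupted answers withstands every model.

**Theorem 12 (Complexity).** *Let plans and references be given as Boolean circuits, with gates for model calls. Deciding uniform robustness is*

1. *$\Pi_3^p$-complete for total plans without feedback;*
2. *coNEXP-hard for one-round plans that may abort;*
3. *coNEXP-hard for total two-round plans with feedback.*

## 8 Plans That Flip Coins

Let $T=1$, and let $P$ be a total $q$-call plan that also uses $\ell$ random bits. Distances between distributions are total variation distances. We call $P$ *$\varepsilon$-robust* if, for all $m$ and $u$, there is a random script $\hat u$ such that $P^m(s,u)$ is within $\varepsilon$ of $V(s,\hat u)$ for every $s$.

**Theorem 13 (Coins).**

1. *Let $P$ be $\varepsilon$-robust, $n=\log_2|\hat U|$ and $\eta>0$. Some $\varepsilon$-robust blind plan with at most $32\cdot4^\ell q^2n/\eta^2$ calls is within $2\varepsilon+\eta$ of $P$ for all $m,s,u$.*
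2. *For every power of two $N\ge512$, the one-guess desk with $N$ credentials has a $\frac1{50}$-robust plan with 30 calls and $\ell=50\log_2N$ random bits such that every blind plan within $1/3$ of it, for all $m,s,u$, needs $\sqrt N/2=2^{\ell/100-1}$ calls.*

Determinism therefore cannot be dropped from Thm. 4. A random spot check can test one candidate credential with far fewer calls than are needed to find it.

## 9 Related Work

**Relative properties.** Relative security [12] was applied to prompt injection in [10] and extended to integrity and robustness in [11]. The credential-gate proposition of [11] fixes a plan and characterises the models under which it has RR. We quantify over all models and describe the plans. An example in [10] shows that fixed scripts miss attackers that react to replies, which motivates our feedback map.

**Information flow.** Nonmalleable information flow [6] forbids the endorsement of data that its supplier cannot read. CaMeL [8], FIDES [7] and LLMbda [13] track labels through agents. These works give sufficient conditions for security. Thm. 4 is a converse in our oracle setting: prompts built only from released data suffice to express every total plan that meets its hypothesis. We do not claim completeness for a particular type system.

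**Multi-execution.** Secure multi-execution [9] enforces noninterference by running a program on substitute inputs, and preserves programs that were already secure. Ngo et al. [18] treat more general policies, and Algehed and Flanagan [1] study the cost of such transparency. Our construction also runs the plan on substitute secrets. It selects them from the code, and the reference's dimension bounds their number.

**Query complexity.** Blum and Impagliazzo [5], Hartmanis and Hemachandra [15] and Tardos [21] query consistent certificates repeatedly, using the fact that incompatible certificates intersect. Step 2 descends from their algorithm. In our setting certificates for different secrets need not intersect, and they arrive over several rounds; Lem. 5 replaces the intersection property. Thm. 11 is a sensitivity argument in the style of [19]. The grids of Thm. 10 simplify the pointer functions of [2, 14]. Thm. 13(2) uses the classical collision bound for hidden subgroups [20], and a hidden-slope argument of this kind also appears in [3].

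## 10 Conclusion

A deterministic plan that never aborts and has integrity for $d+1$ users can keep its secrets from the model without changing any trace. The worst-case price is $\Theta(q^2d)$ calls and a search over the plan's code.

Three rules follow. *Check integrity for several users who receive the same content*: $d+1$ users suffice for blinding, and fewer may accept a model that admits everybody. *Design such plans blind from the start*: the restriction costs resources but excludes no behaviour. *Count an abort as an output when verifying*: the plan is then total, and without feedback a search over $O(qd)$ corrupted answers is complete.

## A Proofs

### A.1 Blinding

**Colouring (Lem. 5).** Call a prompt of $X_i$ *old* for $i$ if it lies in an earlier $X_j$, and *new* for $i$ otherwise. A prompt on which $\rho_i^0$ and $\rho_i^1$ disagree is new, so at most $b-1$ prompts are old for $i$.

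Process the pairs in order, using $b$ colours. Give pair $i$ a colour that none of its old prompts has, and give that colour to all its new prompts. Each prompt is coloured once.

Let pairs $i<j$ have the same colour, and let $x\in X_i\cap X_j$. Since $x$ is old for $j$, it does not have this colour, so it is not new for $i$. Hence $x$ is old for both pairs, and each of the four tables that is defined at $x$ has the value $m(x)$.

Tables from different pairs of one colour therefore agree, and any choice of one table per pair extends to a model. Some colour is used by at least $L/b$ pairs. ∎

**Blinding (Thm. 4).** Only step 2 calls the model. It uses only the contents, the cache and the earlier feedback, so the plan is blind. Fix $m,s,u$, and let $z_1,z_2,\dots$ be the feedback of the outputs of $\mathsf{Blind}(P)$.

*Number of calls.* List the conflicts handled during the session in order. Let conflict $i$ occur in round $t_i$, on the secret $s_i$, with tables $\rho_i^0,\rho_i^1$ and traces $w_i^0\ne w_i^1$.

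The two tables do not agree, since otherwise one model would produce both traces. They thus share a prompt, and $|X_i|\le2q-1$. When conflict $i$ is chosen, the cache is the restriction of $m$ to $X_1\cup\dots\cup X_{i-1}$, and both tables agree with it. So Lem. 5 applies with $b=2q-1$.

Suppose there are more than $(2q-1)d$ conflicts. Then some set $I$ of $d+1$ of them is independent. Let $J\in\{0,1\}^I$, and let the model $m_J$ extend $\rho_i^{J_i}$ for all $i\in I$. By $(d+1)$-user integrity, one strategy $\sigma$ satisfies
$$w_i^{J_i}\sqsubseteq P^{m_J}(s_i,u)\sqsubseteq V(s_i,\sigma)\qquad(i\in I).$$

Define a script by $\hat u_t=\sigma(z_1,\dots,z_{t-1})$ for $t\le\max_{i\in I}t_i$, and arbitrarily afterwards. By admissibility, the first $t_i-1$ outputs of $w_i^{J_i}$ have feedback $z_1,\dots,z_{t_i-1}$. So in the reference run on $s_i$, the strategy supplies $\hat u_1,\dots,\hat u_{t_i}$ in the first $t_i$ rounds. The first $t_i$ outputs depend on no later content, so $w_i^{J_i}\sqsubseteq V(s_i,\hat u)$ for every $i\in I$.

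As $J$ was arbitrary, $V$ shatters $d+1$ triples, a contradiction. Hence there are at most $(2q-1)d$ conflicts, each costing at most $2q-1$ calls.

*Traces.* We use induction on $t$. Suppose $P^m(s,u)$ has at least $t$ outputs and $\mathsf{Blind}(P)$ has emitted the first $t-1$ of them. Since $m$ extends the cache, the first $t$ rounds of $P$ under $m$ form an admissible $t$-run on $s$. After step 2 there is no conflict, so every admissible $t$-run on $s$ has the same trace. Step 3 therefore emits output $t$ of $P^m(s,u)$. ∎

**Characterisation (Cor. 6).** The "if" direction is Thm. 4 with $d\le T\log_2|\hat U|$.

Conversely, let $B$ be a blind equivalent with $K$ calls. By caching, we may assume that it never repeats a prompt, so every sequence of answers comes from some model. Take $\hat U=U\times A^K$. In each round, the reference executes that round of $B$ on the supplied content and takes its answers in order from the supplied list.

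Fix $m$ and $u$. Since $B$ is blind, a strategy can compute the prompts of round $t$ from $m$, $u$ and the earlier feedback. It supplies $u_t$ and the answers of $m$, which reproduces $B^m(s,u)$ for every $s$. ∎

**Removing aborts (Cor. 7).** Run steps 1 and 2. Choose $\hat v\in\hat U$ such that, for every secret $s'$, some admissible run on $s'$ has the trace $V(s',\hat v)$. If there is none, let $\hat v$ be a fixed script. Emit $V(s,\hat v)$.

The choice of $\hat v$ does not use $s$, so the plan is total, blind and uniformly robust. Suppose $P^m(\cdot,u)=V(\cdot,\hat u)$. The runs under $m$ are admissible, so $\hat u$ qualifies. As no conflict remains, every qualifying $\hat v$ has $V(\cdot,\hat v)=P^m(\cdot,u)$. ∎

### A.2 Support desks

**One guess (Prop. 8).** Fix $m$ and $u$. By $\mathsf{RI}_{\mathsf{reach}}$, the reply on $(c,o)$ is $o$ or a refusal. Two secrets with different replies form a leak, so RR gives one email that reproduces both. Two refusals are reproduced by the empty email, and two acceptances of one credential by guessing it.

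The remaining case is that $(c,o)$ and $(c',o)$ are both accepted, with $c\ne c'$. Take $o'\ne o$. If $(c',o')$ is accepted, it forms a leak with $(c,o)$ in which two credentials are accepted. If it is refused, it forms a leak with $(c',o)$ in which one credential is both accepted and refused. No email reproduces either leak, so this case does not arise. ∎

**Number of users (Prop. 9).** The plan's decision depends on the secret only through the credential. Given $d$ secrets, the email that guesses the accepted credentials among them reproduces all $d$ replies. For $d\ge2$, this reproduces every run and every leak, which gives RR.

Now answer no to every prompt of a blind equivalent. If it omits the question about some $c$, changing that answer leaves its run unchanged but changes the correct reply for $c$. ∎

**Number of calls (Thm. 10).** The prompts are the cells of $d$ grids, each of size $g\times g$, and the credentials are the $dg$ columns. An answer is *blank*, a *mark*, or a list of at most $g-1$ cells.

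For column $c$, the plan asks all its cells, and refuses if it finds a mark or finds no list. It also refuses unless the first list names exactly one cell in each other column of the same grid. It then asks those $g-1$ cells, and accepts if all are marks. This takes at most $2g-1$ calls.

An accepted column has no mark, whereas every other column of its grid has one. So each model has at most $d$ accepted columns, and the email that guesses them reproduces every reply.

For the lower bound, draw a model $m$ by marking one uniformly random cell in each column, independently, and leaving the rest blank. Let $m_c$ replace the mark in column $c$ by the list of the other marks of its grid. The plan refuses $c$ under $m$ and accepts it under $m_c$.

Consider a blind plan with $K$ calls and error at most $1/3$. With equal random bits, its runs under $m$ and $m_c$ coincide unless it asks the marked cell of $c$. So under $m$ it asks that cell with probability at least $1/3$. Its prompts do not depend on the secret, so a single execution finds at least $dg/3$ marks in expectation.

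Fix a column, the random bits and the marks of all other columns. Until this column's mark is found, the cells asked in it follow a fixed order. The mark is therefore among the first $\lfloor g/6\rfloor$ of them with probability at most $1/6$. Moreover, in any execution at most $6K/g$ columns receive more than $g/6$ calls. Hence
$$dg/3\le dg/6+6K/g,$$
which gives $K\ge dg^2/36$. ∎

### A.3 Verification

**Small attacks (Thm. 11).** Choose an attack $(m,u)$ for which $\Delta=\{x:m(x)\ne m_0(x)\}$ is smallest. For $R\subseteq\Delta$, let $m_R$ be $m$ with the answers on $R$ reset to those of $m_0$. If $R$ is nonempty, $(m_R,u)$ is not an attack, so some script reproduces it on all secrets.

In particular, each $x\in\Delta$ has a secret $s_x$ whose traces under $m$ and $m_{\{x\}}$ differ. Both of these runs ask $x$, so together they ask at most $2q-2$ other prompts. Join $x$ to those of them that lie in $\Delta$. The resulting graph has at most $(2q-2)|\Delta|$ edges, and so average degree at most $4q-4$. By Turán's theorem, it has a set $I$ of at least $|\Delta|/(4q-3)$ pairwise non-adjacent vertices.

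Suppose $|\Delta|>(4q-3)(d+1)$, and take distinct $x_0,\dots,x_{d+1}\in I$. For $J\in\{0,1\}^{d+1}$, let $R=\{x_0\}\cup\{x_i:J_i=1\}$. For $i\ge1$, neither of the two runs on $s_{x_i}$ asks another member of $I$. So under $m_R$, the secret $s_{x_i}$ has its trace under $m_{\{x_i\}}$ if $J_i=1$, and its trace under $m$ otherwise.

Since $R$ is nonempty, a script reproduces these traces. Thus $V$ shatters $d+1$ triples, a contradiction.

For the lower bound, take the $d$-guess desk with $N>d$. Give each credential $q$ prompts of its own, and accept it if all are answered yes. If $m_0$ always says no, an attack must have $d+1$ credentials accepted, which takes $q(d+1)$ changes. ∎

**Complexity (Thm. 12).** (1) Let $V$ read $n$ untrusted bits, so $d\le n$, and let $m_0$ be constant. By Thm. 11, uniform robustness says the following: for every $u$ and every table of at most $(4q-3)(n+1)$ entries, completed by $m_0$, there is a script that gives the same trace for every secret. This is a $\Pi_3^p$ statement.

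For hardness, take a formula $\forall a\,\exists v\,\forall s\ \varphi(a,v,s)$. The plan asks one prompt, receives $a$ and emits $(a,1)$. The reference reads $(a,v)$ and emits $(a,\varphi(a,v,s))$. The plan is uniformly robust exactly when the formula is true.

For the other parts we use *oracle 3-satisfiability*, which is NEXP-complete [4]. Given a Boolean formula $\psi$, it asks whether some Boolean function $m$ on bit strings makes
$$\psi_m(s)=\psi(z,x_1,x_2,x_3,m(x_1),m(x_2),m(x_3))$$
true for every tuple $s=(z,x_1,x_2,x_3)$ of strings of the given lengths. We take these tuples as secrets. A plan computes $\psi_m(s)$ with three calls.

(2) The plan emits 1 if $\psi_m(s)$ holds and aborts otherwise. The reference reads a tuple $s^*$ and emits 0 if $s=s^*$, and 1 otherwise. The script $s^*$ matches the plan on all secrets exactly when $\psi_m(s^*)$ is false. So the plan is uniformly robust exactly when the instance is unsatisfiable.

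(3) The feedback is the whole output, and both systems emit $s$ in round 1. In round 2 the plan emits $\psi_m(s)$. The reference reads $s^*$ in round 1 and a bit in round 2. It emits 0 if $s=s^*$, and that bit otherwise. A strategy can supply the bit $\psi_m(s)$, so a matching strategy exists exactly when some $\psi_m(s^*)$ is false. We conclude as in (2). ∎

### A.4 Coins

**Upper bound (Thm. 13(1)).** Fix $u$. A *sweep* on a secret consists of the $2^\ell$ runs of $P$ under one model, one for each value of the random bits. Its table has at most $2^\ell q$ prompts and determines the output distribution.

Redefine a conflict as two sweeps on one secret that agree with the cache and whose distributions are more than $2\varepsilon+\eta$ apart. Run step 2 with these conflicts. Complete the cache to a model $m'$ by a fixed answer, and simulate $P$ on the true secret under $m'$ with fresh random bits.

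The sweeps under $m$ and $m'$ both agree with the cache and do not conflict, which gives the stated distance. The new plan behaves as $P$ does under $m'$, which does not depend on the secret, so it is $\varepsilon$-robust.

The two tables of a conflict do not agree, since they determine different distributions. So Lem. 5 applies with $b=2^{\ell+1}q$. Consider $k\ge1$ independent conflicts, on secrets $s_i$ and with distributions $p_i^0,p_i^1$. Choose $Y_i\subseteq Y$ with $p_i^1(Y_i)-p_i^0(Y_i)>2\varepsilon+\eta$.

For $J\in\{0,1\}^k$, put $e_i=2J_i-1$. Robustness, applied to a model that extends the tables selected by $J$, gives
$$\sum_i e_i\,p_i^{J_i}(Y_i)\le k\varepsilon+\max_{\hat u}\sum_i e_i\,\mathbf 1[V(s_i,\hat u)\in Y_i].$$

Average over uniform $J$. The mean of the left side exceeds $k(\varepsilon+\eta/2)$. By Massart's lemma [16], the expected maximum inner product of a uniform sign vector with $M$ vectors of norm at most $\sqrt k$ is at most $\sqrt{2k\ln M}$. Hence $k\eta/2<\sqrt{2kn}$, so $k<8n/\eta^2$. There are thus at most $8bn/\eta^2$ conflicts, each costing at most $b$ calls. ∎

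**Lower bound (Thm. 13(2)).** Credentials and answers are elements of the field $F$ with $N$ elements, and prompts are points of $F^2$. Let $v_c=(1,c)$. A *trial* for $c$ draws $x,x'\in F^2$ and $\lambda\in F$ uniformly and independently, and passes if
$$m(x)=m(x+\lambda v_c)\quad\text{and}\quad m(x)\ne m(x').$$
The plan accepts if ten independent trials pass.

*Robustness.* Put $\alpha_c=\Pr[m(x)\ne m(x+\lambda v_c)]$ and $\beta=\Pr[m(x)\ne m(x')]$. A trial passes with probability at most $\min(\beta,1-\alpha_c)$.

For $c\ne c'$, the vectors $v_c,v_{c'}$ form a basis. A random step along $v_c$ followed by one along $v_{c'}$ therefore leads from $x$ to an independent uniform point, and each step starts at a uniform point. So $\beta\le\alpha_c+\alpha_{c'}$.

If trials for both $c$ and $c'$ passed with probability above $2/3$, we would have $\beta>2/3>\alpha_c+\alpha_{c'}$. Hence, with at most one exception, every credential is accepted with probability at most $(2/3)^{10}<1/50$. The reference attacker guesses the exception, if there is one, with the plan's probability of accepting it. Otherwise it sends the empty email.

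*Blind plans.* For a permutation $\pi$ of $F$, let $m_{c,\pi}(x_1,x_2)=\pi(x_2-cx_1)$. Under this model, the plan accepts $c$ with probability at least $1-10/N$, and any other credential with probability at most $1/N$.

Consider a blind plan within $1/3$ of it, with $K\le N$ calls. In the *ideal* experiment, distinct prompts receive uniformly random distinct answers. Fix the order details, and let $a(c)$ be the probability that the blind plan accepts $c$ in this experiment. Let $h(c)$ be the probability there that two distinct prompts it asks differ by a multiple of $v_c$. The prompts do not depend on the secret, and each pair of them determines at most one $c$, so $\sum_c h(c)\le\binom K2$.

For uniform $\pi$, the interaction with $m_{c,\pi}$ can be coupled with the ideal one until such a pair is asked. So for $c\ne c'$,
$$a(c)+h(c)\ge\tfrac23-\tfrac{10}N\qquad\text{and}\qquad a(c)-h(c')\le\tfrac13+\tfrac1N .$$
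Hence $h(c)+h(c')\ge\frac13-\frac{11}N>\frac14$. Averaging over pairs $c\ne c'$ gives $K(K-1)/N>1/4$, so $K\ge\sqrt N/2$. ∎
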